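# How Much Agreement Makes an Ensemble Interpretable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining an ensemble can be computationally hard even when each base model is easy to explain. For linear models, two members already suffice. We ask how strongly the base models must agree for this hardness to disappear. An ensemble has *agreement* $\alpha$ if, on every input, at least an $\alpha$ fraction of the vote goes to the winning class. We find sharp thresholds that do not depend on the number of base models. For linear models, assuming P $\ne$ NP, checking a sufficient reason and finding a minimum contrastive reason take polynomial time exactly when $\alpha>2/3$. Finding a minimum sufficient reason takes polynomial time exactly when $\alpha>3/4$. For decision trees of arbitrary depth, every fixed $\alpha>1/2$ allows sufficient reasons to be checked in deterministic polynomial time.

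## 1 Introduction

Ensembles are built from simple models, yet their predictions are difficult to explain. Bassan, Amir, Zehavi and Katz (2025) studied this gap in terms of the *number*, *size* and *type* of the base models. They showed that shrinking the base models does not remove the hardness. Bounding their number helps for decision trees, but fails for linear models.

Those three factors describe how an ensemble is assembled, but not how its members vote. A unanimous ensemble is as easy to explain as any one member. In contrast, the standard reduction from DNF formulas to forests produces votes decided by a single tree. This raises three questions: (i) Does hardness require close votes? (ii) If so, how large a supermajority removes it? (iii) Does the answer depend on the type of base model or of explanation?

**Our Contributions.** We study the five explainability queries of Bassan et al. for ensembles with agreement $\alpha$. The number of base models, their sizes and the precision of their weights are unrestricted. For linear models we locate the boundary of tractability for every query. Table 1 summarizes the results.

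### 1.1 Negative Results

- **Three quarters is not enough for minimum sufficient reasons.** The problem is NP-complete for four linear models, three of which agree on every input.
- **Approaching two thirds has a cost.** For linear ensembles with agreement $2/3+\varepsilon$, finding a minimum contrastive reason is W[1]-hard in $1/\varepsilon$.
- **Exact counting resists even 99% agreement.** Polynomial-time SHAP for such forests would count the solutions of a 3-CNF with $L$ clauses in time $2^{O(L^{0.76})}$.

### 1.2 Positive Results

- **Linear ensembles become tractable just above two thirds.** This is our main result. For every fixed $\alpha>2/3$, sufficient reasons can be checked and minimum contrastive reasons found in polynomial time. Both tasks are hard at $\alpha=2/3$.
- **A second transition occurs at three quarters.** Above it, a greedy algorithm finds a minimum sufficient reason.
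- **For forests, any constant margin suffices for checking.** If each tree has at most $m$ leaves, sufficient reasons can be checked in time $m^{O(1/(2\alpha-1))}$ times a polynomial, however many trees there are.

The main text states the results and outlines the arguments. Full proofs appear in the appendix.

## 2 Preliminaries

**Complexity Classes.** We use the standard classes PTIME, NP, coNP, #P, FPT and W[1]. *Quasi-polynomial* means $2^{(\log N)^{O(1)}}$ on instances of size $N$. Agreement is treated as a promise: our algorithms assume it, and our reductions always produce instances that satisfy it. All our algorithms are deterministic.

**Setting.** We explain the prediction of a classifier $f:\{0,1\}^n\to\{0,1\}$ at an input $x$. We write $|f|\ge n$ for the encoding length of the instance. Unless stated otherwise, $\alpha$ is a fixed rational number.

## 3 Ensemble and Explanation Types

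### 3.1 Ensembles and Their Agreement

A *linear model* is a function $\mathbf 1[w\cdot z+b\ge0]$ with rational coefficients. A *decision tree* tests one feature at each internal node. An ensemble consists of base models $f_1,\dots,f_k$ and positive rational weights $\lambda_1,\dots,\lambda_k$ that sum to 1. Its vote and prediction are
$$p(z)=\sum_t\lambda_tf_t(z),\qquad f(z)=\mathbf 1[p(z)\ge 1/2].$$
Majority voting is the case of equal weights. For a set $G$ of base models, $\lambda(G)$ denotes its total weight.

**Definition 3.1.** An ensemble has *agreement* $\alpha$ if $\lambda(\{t:f_t(z)=f(z)\})\ge\alpha$ for every input $z$.

Every ensemble has agreement $1/2$. For $\alpha>1/2$, the condition says that $p(z)$ never lies strictly between $1-\alpha$ and $\alpha$. The dissenting models may change from one input to the next.

### 3.2 Explanation Types

A set $S\subseteq[n]$ is a *sufficient reason* if every input that matches $x$ on $S$ has label $f(x)$. It is a *contrastive reason* if the label can be changed by altering only features in $S$. The five queries are:

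- **CSR:** Is a given $S$ a sufficient reason?
- **MCR:** Is there a contrastive reason of size at most $d$?
- **MSR:** Is there a sufficient reason of size at most $d$?
- **CC:** What fraction of the inputs that match $x$ on $S$ have label $f(x)$?
- **SHAP:** What is a given feature's Shapley value in the game $S\mapsto\mathbb E[f(z)\mid z_S=x_S]$, under a given product distribution?

| | Linear, $\frac12<\alpha\le\frac23$ | Linear, $\frac23<\alpha\le\frac34$ | Linear, $\alpha>\frac34$ | Trees, $\frac12<\alpha<1$ |
|---|---|---|---|---|
| CSR | coNP-complete | **PTIME** | **PTIME** | **PTIME** |
| MCR | NP-complete | **PTIME** | **PTIME** | **FPT in $d$; PTIME for logarithmic depth** |
| MSR | coNP-hard | **NP-complete** | **PTIME** | **NP-complete** |
| CC, SHAP | #P-hard | #P-hard | #P-hard | **Quasi-polynomial; conditionally not PTIME** |

*Table 1. Complexity as a function of agreement. Bold entries are proved here, except that NP-hardness of MSR for trees was known. The others follow from Barceló et al. (2020) and Bassan et al. (2025).*

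A single model has agreement 1. Agreement therefore cannot help with a query that is hard for one base model. This covers CC and SHAP for linear models, and all five queries for neural networks.

## 4 Impact of Agreement on Linear Ensembles

### 4.1 The Two-Thirds Threshold

The Subset Sum reduction of Bassan et al. gives hardness at two thirds.

**Proposition 4.1.** *For linear ensembles with agreement $2/3$, CSR is coNP-complete, MCR is NP-complete, and MSR is coNP-hard.*

*Proof.* Given positive integers $a_1,\dots,a_n,T$, take the majority of $\mathbf 1[a\cdot z\ge T]$, $\mathbf 1[a\cdot z\le T]$ and the constant 0. Any majority of three models has agreement $2/3$, and this one predicts 1 exactly when $a\cdot z=T$. At $x=0$, use CSR with $S=\emptyset$, MCR with $d=n$, and MSR with $d=0$. For membership, an input with the opposite label is a witness. ∎

Any fixed increase in agreement makes CSR and MCR tractable.

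**Proposition 4.2.** *For linear ensembles with agreement $2/3+\varepsilon$, CSR and MCR can be solved in time $n^{O(1/\varepsilon^2)}|f|^{O(1)}$.*

*Proof Sketch.* Suppose the ensemble accepts $Y$ and rejects $Y'$. The models that accept $Y$ weigh more than $2/3$, and those that accept $Y'$ weigh less than $1/3$. Hence a strict majority *of the supporters of $Y$* score $Y$ above $Y'$.

We do not know $Y$ or its supporters. We build $Y$ greedily, letting the base models vote on which feature to flip next. Whenever the vote must be overruled, we reward the models that favored the better feature. The supporters of the final $Y$ then gain weight faster than the ensemble as a whole. This can happen at most $1/\varepsilon^2$ times, so all sequences of corrections can be enumerated. See Appendix B.

The exponent must depend on $\varepsilon$.

**Proposition 4.3.** *Unless FPT $=$ W[1], MCR for linear ensembles with agreement $2/3+\varepsilon$ cannot be solved in time $g(\varepsilon)|f|^{O(1)}$ for any computable $g$.*

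*Proof Sketch.* We encode cliques by one linear equation and let each base model veto a small random set of vertices. A clique touches fewer vertices than any other edge set of its size, so it escapes the veto slightly more often. This pushes the agreement past $2/3$. See Appendix C.

### 4.2 The Three-Quarters Threshold

**Proposition 4.4.** *For linear ensembles with agreement $\alpha$, MSR is (i) in PTIME if $\alpha>3/4$, and (ii) NP-complete if $2/3<\alpha\le3/4$. Hardness holds for a majority of four models.*

*Proof Sketch.* Above $3/4$, a move favored by half of the *whole* ensemble preserves acceptance. One ordering of the features therefore works at every input. At $3/4$, four models can use one feature to switch between two arbitrary linear models, and a short reason must then serve both. See Appendix D.

Together, Propositions 4.1, 4.2 and 4.4 give the following classification.

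**Theorem 4.5.** *Assume P $\neq$ NP. For linear ensembles with agreement $\alpha$, CSR and MCR are in PTIME if and only if $\alpha>2/3$. MSR is in PTIME if and only if $\alpha>3/4$.*

## 5 Impact of Agreement on Tree Ensembles

In this section $\alpha>1/2$, every tree has at most $m$ leaves, and $r=\lceil1/(2\alpha-1)\rceil$.

### 5.1 Sufficient and Contrastive Reasons

**Proposition 5.1.** *For tree ensembles with agreement $\alpha$, CSR can be solved in time $m^{2r}(r|f|)^{O(1)}$. Consequently, for fixed $\alpha$, a subset-minimal sufficient reason can be found in polynomial time, and MSR is NP-complete.*

*Proof Sketch.* If flipping one feature changes the prediction, then trees of total weight at least $1/r$ read that feature. We assign the features one at a time, using weights on the leaves to choose default values. A default has to be overruled only at such a widely read feature. A potential function bounds the number of surviving partial assignments by $m^{2r}$. See Appendix E.

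A majority of an odd number $k$ of trees has $r\le k$, and an even number can be made odd by adding a constant tree. Proposition 5.1 thus contains the known tractability of CSR for a majority of a fixed number of trees. The coW[1]-hardness in $k$ (Ordyniak et al., 2024; Bassan et al., 2025) shows that the exponent must depend on $\alpha$, unless FPT $=$ W[1].

**Proposition 5.2.** *For tree ensembles with agreement $\alpha$, MCR can be solved in time $m^r5^d(r|f|)^{O(1)}$. If the trees have depth at most $D$, it can be solved in time $10^{rD}(r|f|)^{O(1)}$ for every $d$.*

The proof, also in Appendix E, uses the same potential with $x$ supplying the defaults.

### 5.2 Counting Queries

**Proposition 5.3.** *Fix $1/2<\alpha<1$ and consider tree ensembles with agreement $\alpha$.*

*(i) CC, SHAP and MCR can be solved in quasi-polynomial time.*

*(ii) If CC or SHAP is in PTIME, then the solutions of a 3-CNF with $L$ clauses can be counted in time $2^{O(L^{0.76})}$.*

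*Proof Sketch.* Part (i) combines Proposition 5.1 with known results to compile the ensemble into one tree. For (ii), we feed the clauses into a balanced NAND formula. A random tree evaluates this formula after reading few clauses, but its exact expectation depends on the conjunction of all of them. See Appendix F.

Part (ii) is an unconditional reduction. For comparison, the algorithms that recently refuted the Exponential Time Hypothesis take time $2^{O(L/\sqrt{\log L})}$ (Gaspers, 2026).

### 5.3 Trees Compared with Linear Models

**Theorem 5.4.** *Assume P $\neq$ NP. CSR is tractable for tree ensembles and intractable for linear ensembles exactly when $1/2<\alpha\le2/3$. MSR is tractable for linear ensembles and intractable for tree ensembles exactly when $\alpha>3/4$.*

This follows from Theorem 4.5, Proposition 5.1, and the known hardness for unrestricted forests.

## 6 Practical Implications

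Bassan et al. recommend few trees and caution against combining linear models. Our results identify the voting margin as another quantity to control, and one that helps for both types of base model.

The CSR and MCR algorithms need agreement only where the query looks. For CSR, this means the inputs that match $x$ on $S$. For MCR, in Propositions 4.2 and 5.2, it means the inputs within Hamming distance $d$ of $x$. Every counterexample they return is checked by evaluating $f$, so it is valid even if the promise fails.

## 7 Related Work

The complexity-theoretic view of interpretability is due to Barceló et al. (2020). Explanations for ensembles were studied by Izza and Marques-Silva (2021), Audemard et al. (2022), Ordyniak et al. (2024) and, closest to our work, Bassan et al. (2025). Calzavara et al. (2023) obtain tractable robustness verification from a different restriction, which keeps the split thresholds of different trees far apart. Voting margins are a classical tool for bounding generalization error (Schapire et al., 1998). We know of no earlier result that makes explanations for linear ensembles tractable through the voting margin.

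A forest with agreement $\alpha>1/2$ is a bounded-error randomized decision tree for a total function. Nisan (1991) showed that depth $D$ then implies deterministic depth $O(D^3)$, and Blanc, Lange and Tan (2019) construct such a tree in time $n^{O(D^3)}|f|^{O(1)}$. Chattopadhyay et al. (2023) proved a quasi-polynomial bound for tree size. For logarithmic depth, Simon's (1983) lemma on sensitivity already gives a randomized polynomial-time test for CSR by sampling. Proposition 5.1 is deterministic and polynomial at every depth.

Our algorithms borrow reweighting from Littlestone and Warmuth (1994), and the enumeration of few departures from a heuristic from Harvey and Ginsberg (1995). Describing a solution cheaply through its sensitive coordinates goes back to Paturi, Pudlák and Zane (1997). Proposition 4.4(i) shows in effect that the ensemble is 2-monotonic in the sense of threshold logic (Muroga, 1971). Jukna et al. (1999) used the high-degree coefficients of iterated NAND to prove lower bounds on tree size.

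## 8 Limitations and Future Work

Agreement on all inputs is a strong assumption, and we do not claim that trained ensembles satisfy it. For linear models and $1/2<\alpha<1$, it is also coNP-hard to verify. To see this, give each nonconstant model in Proposition 4.1 a weight $c$ with $c\le1-\alpha<2c<\alpha$. The promise then holds exactly when the Subset Sum instance has no solution.

One entry of the classification remains open. We do not know whether MCR is polynomial for forests with fixed $1/2<\alpha<1$ when both $d$ and the depth are unrestricted. We have also not treated continuous features or more than two classes.

## 9 Conclusion

A bound on disagreement can replace a bound on the number of base models, and it works for linear models, where bounding their number does not. Checking a sufficient reason requires agreement above one half for trees and above two thirds for linear models. Minimizing a sufficient reason for linear models requires agreement above three quarters.

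# Appendix

## A Normal Form and Majority Orders

**Normal form.** Linear models and trees are closed under fixing features, complementing features, and negation. To negate a linear model, scale it to integers and use $\mathbf 1[-w\cdot z-b-1\ge0]$. For $\alpha>1/2$, applying one of these operations to every base model applies it to $f$ and preserves agreement. Our algorithms for CSR, MCR and MSR may therefore assume $x=0$ and $f(x)=0$.

We identify an input with the set $Y$ of its ones, and call $Y$ *true* if $f(Y)=1$ and *false* otherwise. Then:

- A true set has $p(Y)\ge\alpha$, and a false set has $p(Y)\le1-\alpha$.
- MCR asks for a true set of size at most $d$.
- $S$ is sufficient exactly when its complement contains no true set. After fixing the features in $S$, CSR asks whether no true set exists.

**Majority orders.** Let $w_{t,i}$ be the coefficient of feature $i$ in linear model $t$. Given positive weights $\mu_t$, write $i\to j$ if the models with $w_{t,i}\ge w_{t,j}$ carry at least half of the total $\mu$-weight. For any two features, $i\to j$ or $j\to i$ holds. The relation need not be transitive.

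Every set of features can be listed so that $i_1\to i_2\to\dots\to i_q$. We call such a list a *majority order*. To build one, insert each new feature $j$ just before the first listed $i$ with $j\to i$, or at the end if there is none. This is the usual proof of Rédei's theorem on tournaments.

## B Proof of Proposition 4.2

Let $\alpha=2/3+\varepsilon$ with $0<\varepsilon\le1/3$, and let $B=\lfloor1/\varepsilon^2\rfloor$. By Appendix A, it suffices to decide, for each $d\le n$, whether there is a true set of size exactly $d$.

**The algorithm.** A state is a triple $(I,\mu,c)$, initially $(\emptyset,\lambda,0)$. If $|I|=d$, evaluate $f(I)$ and report $I$ if it is true. Otherwise, compute a majority order $i_1\to\dots\to i_q$ of $[n]\setminus I$ under $\mu$, and explore these children:

1. The *default* $(I\cup\{i_1\},\mu,c)$.
2. If $c<B$, a *correction* $(I\cup\{i_u\},\mu',c+1)$ for each $2\le u\le q$. Here $\mu'_t=(1+\varepsilon)\mu_t$ if $w_{t,i_u}>w_{t,i_{u-1}}$, and $\mu'_t=\mu_t$ otherwise.

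A branch is determined by the positions of its corrections and their indices $u$. There are thus at most $(n^2+1)^B$ branches. Each weight equals $\lambda_t(1+\varepsilon)^j$ for some $j\le B$, so the running time is as claimed. Every reported set is true. It remains to show that the algorithm finds a true set of size $d$ whenever one exists.

**A successful branch.** Call a set *extendable* if it is contained in a true set of size $d$, and suppose $\emptyset$ is extendable. Ignore the bound $B$ for now. At each state, choose the least $u$ for which $I\cup\{i_u\}$ is extendable. This branch ends at a true set $Y$ of size $d$. Let $G=\{t:f_t(Y)=1\}$, so that $\lambda(G)\ge\alpha$.

**Claim.** *At every correction on this branch, the set $E$ of models whose weight increases satisfies $\lambda(G\cap E)\ge(\frac12+\varepsilon)\lambda(G)$.*

*Proof.* Suppose the correction adds $j=i_u$ to $I$, and let $i=i_{u-1}$. By the choice of $u$, the set $I\cup\{i\}$ is not extendable. In particular, $i\notin Y$. The set $Y'=(Y\setminus\{j\})\cup\{i\}$ has size $d$ and contains $I\cup\{i\}$, so it is false.

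A model in $G\setminus E$ accepts $Y$ and has $w_{t,i}\ge w_{t,j}$. It therefore accepts $Y'$. Hence $\lambda(G\setminus E)\le p(Y')\le1-\alpha$, and
$$\frac{\lambda(G\cap E)}{\lambda(G)}\ge1-\frac{1-\alpha}{\alpha}=\frac12+\frac{3\varepsilon}{2\alpha}\ge\frac12+\varepsilon.\qquad∎$$

**Counting the corrections.** Suppose the branch makes $s$ corrections, of which $c_t$ increase the weight of model $t$. Let $Z$ be the final total weight.

Since $i_{u-1}\to i_u$, each set $E$ carries at most half of the current weight. Thus $Z\le(1+\varepsilon/2)^s$. On the other hand, convexity and the claim give
$$Z\ge\sum_{t\in G}\lambda_t(1+\varepsilon)^{c_t}\ge\lambda(G)\,(1+\varepsilon)^{\sum_{t\in G}\lambda_tc_t/\lambda(G)}\ge\tfrac23(1+\varepsilon)^{s(1/2+\varepsilon)}.$$
Take logarithms, and use $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$ and $\ln(1+\varepsilon/2)\le\varepsilon/2$. This yields
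$$\ln\tfrac32\ \ge\ s\left(\tfrac34\varepsilon^2-\tfrac12\varepsilon^3\right)\ \ge\ \tfrac12s\varepsilon^2 .$$
Hence $s\le1/\varepsilon^2$, so $s\le B$ and the algorithm explores this branch. ∎

## C Proof of Proposition 4.3

We reduce from Multicolored Clique, which is W[1]-hard. The input is a graph whose vertices are numbered by integers and partitioned into independent sets $V_1,\dots,V_\kappa$, with $\kappa\ge3$. Our features are its $n$ edges. Set
$$d=\binom\kappa2,\qquad\varepsilon=\frac1{36\kappa},\qquad\rho=1-\frac1{4\kappa}.$$

**One equation for cliques.** A set $Y$ is the edge set of a $\kappa$-clique exactly when both of the following hold:

- For each pair of colors, $Y$ has exactly one edge between them.
- For distinct colors $c,c',c''$, the endpoints in $V_c$ of its $(c,c')$-edges have the same sum as the endpoints in $V_c$ of its $(c,c'')$-edges.

Write these conditions as integer affine equations $A_e(Y)=0$, for $e=1,2,\dots$. Choose an integer $H$ above every possible $|A_e(Y)|$. Then $A=\sum_eH^eA_e$ vanishes exactly on cliques. Choose an integer $M$ above every possible $|A(Y)|$. All these numbers have polynomial bit length.

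**The base models.** For a vertex set $R$, let $\tau_R(Y)$ count the edges of $Y$ that touch $R$. Define two linear models by
$$h_{R,\pm}(Y)=\mathbf 1\big[\pm A(Y)-M\tau_R(Y)+M(n+1)(|Y|-d)\ge0\big].$$
Both accept if $|Y|>d$, and both reject if $|Y|<d$. Suppose $|Y|=d$. If $Y$ touches $R$, both reject. Otherwise, both accept if $Y$ is a clique, and exactly one accepts if it is not.

**The distribution of $R$.** Let $K=(\kappa+1)^2/\varepsilon$. Draw a map from the vertices to $[K]$ from a universal hash family of polynomial size, so that any two vertices collide with probability at most $1/K$ (Carter and Wegman, 1979). Mark each element of $[K]$ independently with probability $1-\rho$. Let $R$ be the preimage of the marked elements.

On a set $U$ of at most $\kappa+1$ vertices, the map is injective except with probability at most $\varepsilon$. Hence $\Pr[R\cap U=\emptyset]$ is within $\varepsilon$ of $\rho^{|U|}$.

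**The ensemble.** Let $\sigma=(2/3+2\varepsilon)/\rho^\kappa$. Since $\rho^\kappa\ge3/4$, we have $\sigma<1$. Give each $h_{R,\pm}$ weight $\sigma\Pr[R]/2$, and give $\mathbf 1[|Y|\ge d+1]$ weight $1-\sigma$. The construction takes time $2^K$ times a polynomial.

The vote is unanimous when $|Y|\neq d$. On a clique,
$$p(Y)\ge\sigma(\rho^\kappa-\varepsilon)\ge\tfrac23+\varepsilon.$$
Any other set of $d$ edges touches at least $\kappa+1$ vertices, so
$$p(Y)\le\tfrac\sigma2(\rho^{\kappa+1}+\varepsilon)\le(\tfrac13+\varepsilon)\rho+\varepsilon\le\tfrac13+2\varepsilon-\tfrac1{12\kappa}=\tfrac13-\varepsilon.$$
The ensemble thus has agreement $2/3+\varepsilon$. At $x=0$, it has a contrastive reason of size at most $d$ exactly when the graph has a $\kappa$-clique. ∎

## D Proof of Proposition 4.4

**(i) The algorithm.** Let $\alpha>3/4$, and use the normal form of Appendix A.

**Claim.** *Suppose $Y$ is true and the models with $w_t\cdot Y'\ge w_t\cdot Y$ have $\lambda$-weight at least $1/2$. Then $Y'$ is true.*

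*Proof.* Among these models, those that accept $Y$ weigh at least $\alpha-1/2$, and they all accept $Y'$. Hence $p(Y')\ge\alpha-1/2>1-\alpha$. ∎

Let $P$ be the set of features $i$ with $\lambda(\{t:w_{t,i}\ge0\})\ge1/2$. By the claim, a true set stays true when we add a feature of $P$ or delete a feature outside $P$. A set $F$ therefore contains a true set exactly when $F\cap P$ is true. It follows that $P\setminus Q$ is a minimum sufficient reason whenever $Q$ is a largest false subset of $P$.

To find $Q$, compute a majority order $i_1\to\dots\to i_q$ of $P$ under $\lambda$. Let $P_s$ consist of its last $s$ elements. Every $s$-subset of $P$ can be reached from $P_s$ by repeatedly replacing some $i_{u+1}$ with an absent $i_u$. By the claim, each replacement preserves truth. So if some $s$-subset of $P$ is false, then $P_s$ is false. We take $Q$ to be the longest false suffix, which exists because $P_0=\emptyset$ is false.

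**(ii) NP-completeness.** For $\alpha>2/3$, membership in NP follows by guessing $S$ and applying Proposition 4.2.

For hardness, take positive integers $a_1,\dots,a_n,T$ and $1\le d<n$. It is NP-complete to decide whether some $d$-set $Y$ has $a(Y):=\sum_{i\in Y}a_i=T$. Let $M=T+\sum_ia_i+1$ and
$$h_\pm(Y)=\mathbf 1\big[M(|Y|-d)\pm(a(Y)-T)\ge0\big].$$
Both models are monotone. Both reject if $|Y|<d$, and both accept if $|Y|>d$. A $d$-set is accepted by both exactly when $a(Y)=T$.

Add a feature $y$, and take the majority of
$$y\wedge h_+,\qquad\neg y\vee h_+,\qquad\neg y\wedge h_-,\qquad y\vee h_-.$$
Each is a linear model, obtained by giving $y$ a coefficient of large magnitude and adjusting the bias. Their outputs are $(h_+,h_+,0,1)$ when $y=1$, and $(0,1,h_-,h_-)$ when $y=0$. The ensemble therefore has agreement $3/4$. It equals $h_+$ when $y=1$ and $h_-$ when $y=0$.

Let $x$ be the all-ones input, which has label 1. By monotonicity, a $d$-set with sum $T$ is a sufficient reason. Conversely, let $S$ be sufficient with $|S|\le d$, and let $Y=S\setminus\{y\}$. Sufficiency gives $h_+(Y)=1$, so $|Y|=d$ and $y\notin S$. Since $y$ is free, sufficiency also gives $h_-(Y)=1$. Hence $a(Y)=T$. ∎

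## E Proofs of Propositions 5.1 and 5.2

### E.1 A Potential on the Leaves

Feature $i$ is *sensitive* at $y$ if flipping it changes $f(y)$. Such a flip changes $p$ by at least $2\alpha-1\ge1/r$. Only trees whose path on $y$ tests $i$ can change their output. Thus, for every sensitive $i$,
$$\lambda(\{t:\text{tree }t\text{ tests }i\text{ on }y\})\ge1/r.\tag{1}$$

Both algorithms assign $z_1,\dots,z_n$ in order. A *state* consists of an assigned prefix, a nonnegative weight on every leaf, and a positive integer $\Pi$. Initially, each leaf of tree $t$ has weight $\lambda_t$, and $\Pi=1$. Let $Z$ be the total leaf weight, and define
$$\Psi=Z^r/\Pi.$$
Initially $\Psi\le m^r$.

A leaf *requires* $z_i=v$ if its path contains that test outcome. For the next feature $i$ and an integer $\beta\ge1$, the operation $\mathrm{Step}(v,\beta)$ does the following:

1. It assigns $z_i=v$ and zeroes the weights of the leaves that require $z_i=1-v$.
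2. It multiplies $\Pi$, and the weights of the leaves that require $z_i=v$, by $\beta$.

Let $a_v$ be the fraction of $Z$ on leaves that require $z_i=v$. The step multiplies $\Psi$ by
$$\big(1-a_{1-v}+(\beta-1)a_v\big)^r/\beta.\tag{2}$$
Both algorithms discard every state with $\Psi<1$, and evaluate $f$ on the surviving complete assignments.

**Lemma E.1.** *Suppose a sequence of steps assigns a prefix of $y$, and uses $\beta>1$ only on features that are sensitive at $y$. Then the resulting state has $\Psi\ge1$. If the next feature $i$ is sensitive at $y$, then also $a_{y_i}>0$.*

*Proof.* Let $\beta_j$ be the multiplier used on feature $j$. The leaf that $y$ reaches in tree $t$ is never zeroed. Its weight is $\lambda_tb_t$, where $b_t$ is the product of $\beta_j$ over the assigned features $j$ on its path. The weighted AM–GM inequality and (1) give
$$Z\ge\sum_t\lambda_tb_t\ge\prod_tb_t^{\lambda_t}\ge\prod_j\beta_j^{1/r}=\Pi^{1/r}.$$
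If $i$ is sensitive, then by (1) one of these leaves requires $z_i=y_i$. That leaf has positive weight. ∎

### E.2 Checking Sufficient Reasons

At each state, choose $v$ with $a_v\le a_{1-v}$, and let $s=ra_v$. Create the *default* child $\mathrm{Step}(1-v,1)$. If $s>0$, also create the *correction* child $\mathrm{Step}(v,\beta)$. Here $\beta=2$ if $s\ge1/4$, and $\beta=\lceil1/s\rceil$ otherwise.

**Correctness.** Suppose a true input exists. Follow the default whenever its prefix extends to a true input, and otherwise take the correction.

Let $y$ be any true extension of the current prefix. Every corrected feature is sensitive at $y$, because flipping it gives an extension of a default prefix that has no true extension. The same holds for the next feature if it needs a correction. By induction and Lemma E.1, each required child exists and survives. The branch therefore ends at a true input.

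**Running time.** By (2), the default multiplies $\Psi$ by at most $e^{-s}$. Since $a_{1-v}\ge a_v$, the correction multiplies it by at most $e^{(\beta-2)s}/\beta$. The squares of these two factors sum to at most 1:

- If $s\ge1/4$, the sum is at most $e^{-1/2}+1/4<1$.
- If $0<s<1/4$, the second factor is at most $se^{1-s}$. The sum is then at most $e^{-2s}(1+e^2s^2)\le e^{-2s}(1+2s)\le1$.

If $s=0$, there is one child and $\Psi$ is unchanged. The sum of $\Psi^2$ over a level is therefore at most $m^{2r}$. Each surviving state contributes at least 1, so at most $m^{2r}$ states survive per level.

A surviving correction with $s<1/4$ has $1\le es\,m^r$, so $\beta\le em^r+1$. All weights thus have bit length polynomial in $r|f|$. This proves the time bound.

A subset-minimal sufficient reason is found by starting from $[n]$ and trying to delete each feature, using $n$ calls to CSR. MSR is in NP by guessing $S$. It is NP-hard already for one tree (Barceló et al., 2020). ∎

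### E.3 Finding Contrastive Reasons

Now let $s=ra_1$. Create the default child $\mathrm{Step}(0,1)$. If $s>0$ and the prefix has fewer than $d$ ones, also create the correction child $\mathrm{Step}(1,\lceil1/s\rceil)$.

**Correctness.** Every element of an inclusion-minimal true set $Y$ is sensitive at $Y$. By Lemma E.1, every such $Y$ with $|Y|\le d$ survives.

**Running time.** The default multiplies $\Psi$ by at most $e^{-s}$. By (2), the correction multiplies it by at most 1 if $s\ge1$, and by at most $es$ if $s<1$. Give a state with $j$ ones the value $\Psi\cdot5^{d-j}$. The values of the children sum to at most the value of their parent:

- If $s\ge1$, then $e^{-s}+1/5<1$.
- If $s<1$, then convexity gives $e^{-s}+es/5\le1-(1-1/e)s+es/5\le1$.

So at most $m^r5^d$ states survive per level. Bit lengths are bounded as in E.2.

Finally, suppose the trees have depth at most $D$. Summing (1) over the elements of a minimal true set $Y$ gives $|Y|/r\le D$. We may therefore replace $d$ by $\min(d,rD)$. Since $m\le2^D$, we obtain $m^r5^d\le10^{rD}$. ∎

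## F Proof of Proposition 5.3

**(i) Upper bound.** We use three published results:

1. If a total Boolean function on $n$ bits has a randomized decision tree of size $s$ with error at most $1/3$, then it has a deterministic tree of size $2^{(\log sn)^{O(1)}}$ (Chattopadhyay et al., 2023).
2. A tree with $s$ leaves has rank at most $\log_2s$. If $f$ has a tree of rank $\rho$, the recursive procedure of Ehrenfeucht and Haussler (1989) constructs one using $n^{O(\rho)}$ calls. When run on the full cube, it accesses $f$ only to test whether a restriction is constant and to read that constant.
3. MCR, CC and SHAP are in PTIME for a single tree (Barceló et al., 2020; Arenas et al., 2023).

The majority of a constant number of trees sampled according to $\lambda$ computes $f$ with error at most $1/3$, and has size $m^{O(1)}$. So $f$ has a tree of rank $(\log|f|)^{O(1)}$. Proposition 5.1 supplies the constancy tests. We can therefore construct a single tree for $f$ in quasi-polynomial time, and answer the queries on it.

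**(ii) Reduction.** Let $C_1\wedge\dots\wedge C_L$ be a 3-CNF in variables $z$. By repeating clauses, assume $L=2^h$.

Let $N$ be the complete binary NAND formula with $L$ inputs, and let $\widetilde N$ be its multilinear polynomial. Since $\mathrm{NAND}(a,b)=1-ab$, induction shows that the product of all $L$ inputs has coefficient $\pm1$ in $\widetilde N$.

Introduce blocks $u_1,\dots,u_L$ of $h$ fresh bits each, read as integers in $\{0,\dots,L-1\}$. For $0\le j\le L$, define
$$g_j(z,u)=N\big(C_1(z)\wedge[u_1<j],\ \dots,\ C_L(z)\wedge[u_L<j]\big).$$
For fixed $z$ and uniform $u$, the inputs to $N$ are independent. Hence, under the uniform distribution, $\mathbb E[g_j]=Q(j/L)$, where
$$Q(\pi)=\mathbb E_z\big[\widetilde N(\pi C_1(z),\dots,\pi C_L(z))\big].$$
The polynomial $Q$ has degree at most $L$, and its coefficient of $\pi^L$ is $\pm\Pr_z[C_1\wedge\dots\wedge C_L]$. By interpolation, the $L+1$ values $\mathbb E[g_j]$ determine the number of solutions.

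It remains to express each $g_j$ as a small ensemble with agreement $\alpha$. Evaluate $N$ recursively, visiting the two children of a gate in random order and skipping the second if the first returns 0. On every input, this reads $O(L^{0.754})$ inputs in expectation (Saks and Wigderson, 1986). Cut the evaluation off after $q=O(L^{0.754}/(1-\alpha))$ reads, and output 0 if it has not finished. By Markov's inequality, for a suitable such $q$, the answer is correct with probability at least $\alpha$ on every input.

The truncated procedure uses at most $h(q+1)$ random bits and tests at most $q(h+3)$ features of $g_j$. Take one decision tree for each random string. Their majority equals $g_j$ and has agreement $\alpha$. It can be constructed in time $2^{O(qh)}\le2^{O(L^{0.76})}$.

One CC query with $S=\emptyset$ yields $\mathbb E[g_j]$. So do the SHAP values under the uniform distribution, because they sum to $g_j(x)-\mathbb E[g_j]$. A polynomial-time algorithm for either query therefore counts the solutions in time $2^{O(L^{0.76})}$. ∎
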